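# A Complete Edgeworth Series for the Split Point of a Decision Stump

Claude

*Autonomous unpublished manuscript*

## Abstract

The split point of a least squares stump converges at the rate $n^{-1/3}$ to Chernoff's distribution. This limit underlies Bühlmann and Yu's analysis of subagged trees. We show that, for smooth distributions, it is the first term of a complete asymptotic series. The density of the standardized split point can be expanded to every order in $n^{-1/3}$, uniformly on the line and hence, with polynomial weights, in total variation and in all moments. Every term is built from polynomials and derivatives of one universal function.

The first correction is given in closed form. It determines the exact distance from the limit law and the second-order bias and variance. The higher terms show that a fixed linear combination of subagged split points converges at a rate arbitrarily close to $n^{-1/2}$.

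## 1 Introduction

Decision trees are unstable because their split points are hard to estimate. Quantitative statements about aggregating trees therefore depend on the distribution of a split point. For subagging, that distribution is needed at the subsample size, where the error of a limit law matters most.

Consider i.i.d. real-valued pairs $(Y_i,X_i)$, $i=1,\dots,n$. Write $X_{(1)}<\dots<X_{(n)}$ for the ordered covariates and $S_k$ for the sum of the responses belonging to the first $k$ of them.

**Definition 1.1** *[Split point]. Let*
$$\Gamma_k=\frac{S_k-k\bar Y}{\sqrt{k(n-k)}},\qquad \hat k=\operatorname{argmax}_{0<k<n}\Gamma_k^2 .$$
*The least squares split point is $\hat d_n=X_{(\hat k)}$.*

Here $n\Gamma_k^2$ is the decrease in residual sum of squares obtained by splitting after rank $k$.

Bühlmann and Yu (2000, Theorem 3.1) derived cube-root asymptotics for $\hat d_n$ from the theory of Kim and Pollard (1990). Banerjee and McKeague (2007) corrected the scale of the limit and allowed heteroscedastic errors. Neither result says how accurate the limit is.

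More is known for other cube-root estimators. Han and Kato (2022) prove a Berry–Esseen bound of order $n^{-1/3}$, up to logarithms, in isotonic regression. The preprint [16] studies approximation rates for maximum score estimators. Banerjee, Durot and Sen (2019) bound the bias of the inverse isotonic estimator by $o(n^{-1/2})$ and deduce the rate $n^{-3/8}$ for averages over subsamples. We know of no expansion to all orders for an estimator with a Chernoff limit.

We give such an expansion for the density of $\hat d_n$. The criterion $\Gamma_k$ has no linear approximation near its maximum. It is also not a random walk, since it depends on the means of both cells. We remove this dependence by Fourier inversion and are left with two walks that must stay below nearly parabolic boundaries.

First-order corrections for boundary problems are due to Siegmund (1979) and, for curved boundaries, Keener (2013). Our construction to all orders uses the classical boundary layer method, cf. Korolyuk (1962). The Brownian ingredients come from Chernoff (1964) and Groeneboom (1989). The form of the series follows from an algebraic observation: all correction equations can be solved within a class of functions generated by the Brownian survival probability.

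Section 2 states the expansion and section 3 applies it to subagging. Section 4 concludes, and section 5 contains the proofs.

## 2 Cube-root asymptotics to all orders

### 2.1 The building blocks

Let $W$ be a standard two-sided Brownian motion, and put
$$u(x,r)=\mathbb P[W(s)\le r+2xs+s^2\text{ for all }s\ge0],\qquad g(x)=u_r(x,0).$$
Subscripts on functions denote partial derivatives. Chernoff's density, that of $\operatorname{argmax}_s\{W(s)-s^2\}$, is
$$\varphi(x)=\tfrac12g(x)g(-x).$$
The function $e^{-2x^3/3}g(x)$ has Fourier transform $2^{1/3}/\mathrm{Ai}(i2^{-1/3}\lambda)$ [Groeneboom, 1989]. We also need
$$J(x)=\tfrac12\{g''(x)g(-x)-g(x)g''(-x)\},\qquad m_2=\int x^2\varphi(x)\,dx .$$
Let $\mathcal A$ be the linear span of the functions $x^ag^{(i)}(x)g^{(j)}(-x)$ with integers $a,i,j\ge0$. This space plays the part that Hermite functions play in a classical Edgeworth series.

### 2.2 The expansion

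Let $F$ be the c.d.f. of $X$. Put $\beta_\ell(d)=\mathbb E[Y|X\le d]$, $\beta_u(d)=\mathbb E[Y|X>d]$ and
$$\Delta(d)=F(d)(1-F(d))(\beta_\ell(d)-\beta_u(d))^2 .$$
We assume the following.

**(A1)** [design] $X$ has a bounded density $p_X$ with bounded support. Near the point $d^0$ in (A3), $p_X$ is positive and $C^\infty$.

**(A2)** [response] Given $X=x$, $Y$ has a density $p(y|x)$ with $\sup_{x,y}(1+|y|)^i|\partial_y^jp(y|x)|<\infty$ for all $i,j$. For $x$ near $d^0$, this density is $C^\infty$ in $(x,y)$ and all mixed derivatives satisfy such bounds.

**(A3)** [identification] $\Delta$ has a unique maximizer $d^0$, and $\Delta''(d^0)<0$.

For example, (A2) holds for $Y=f(X)+\varepsilon$ with $f$ bounded and smooth near $d^0$, and with independent Gaussian, logistic or finite Gaussian mixture errors.

Let $\sigma^2(x)=\mathrm{Var}(Y|X=x)$, $\sigma=\sigma(d^0)$, $p_0=p_X(d^0)$ and $t_0=F(d^0)$. Let $\sigma_\ell^2$ and $\sigma_u^2$ be the variances of $Y$ given $X\le d^0$ and given $X>d^0$. With $D=\beta_\ell(d^0)-\beta_u(d^0)$, let $\kappa$ be $\mathrm{sign}(D)$ times the skewness of $Y$ given $X=d^0$. Define
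$$b=-\frac{\Delta''(d^0)}{4|D|},\qquad h=\Big(\frac{\sigma^2p_0}{b^2n}\Big)^{1/3},$$
and
$$A_1=\frac{\Delta'''(d^0)}{6\Delta''(d^0)},\qquad A_2=2A_1-\Big(\log\frac{\sigma^2(\cdot)\,p_X}{F(1-F)}\Big)'(d^0),$$
$$A_3=\frac{\kappa b}{12\sigma p_0},\qquad A_4=\frac{p_0}{32\sigma^2}\Big(\frac{\sigma_\ell^2-2\sigma^2}{t_0}+\frac{\sigma_u^2-2\sigma^2}{1-t_0}\Big).$$

**Theorem 2.1** *[Edgeworth series for the split point]. Assume (A1)–(A3). Then $(\hat d_n-d^0)/h$ has a density $f_n$, and there are $\varphi_1,\varphi_2,\ldots\in\mathcal A$, not depending on $n$, such that for all integers $m\ge1$ and $j\ge0$,*
$$\sup_{x\in\mathbb R}(1+|x|)^j\Big|f_n(x)-\varphi(x)-\sum_{i=1}^{m-1}h^i\varphi_i(x)\Big|=O(n^{-m/3}).\tag{2.1}$$
*The first correction is*
$$\varphi_1=A_1(x^2\varphi)'+A_2\big(x\varphi+\tfrac18J\big)-A_3(16x\varphi+J)+A_4\varphi''.\tag{2.2}$$

Proof: see section 5.3.

**Corollary 2.1** *Under (A1)–(A3), the total variation distance between the law of $(\hat d_n-d^0)/h$ and Chernoff's law is $\frac h2\int|\varphi_1|+O(n^{-2/3})$. Every moment of $\hat d_n$ has a complete expansion in powers of $n^{-1/3}$. In particular,*
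$$\mathbb E[\hat d_n]=d^0-m_2(A_1+A_2)h^2+O(n^{-1}),\qquad \mathrm{Var}(\hat d_n)=m_2h^2+2A_4h^3+O(n^{-4/3}).$$
*The distance is thus of exact order $n^{-1/3}$ whenever $A_1+A_2\ne0$ or $A_4\neq0$.*

Proof: Integrate (2.1) and (2.2). The function $\varphi$ is even, $J$ is odd, and $\int xJ=-16m_2$ by Lemma 5.1. □

**Remark 2.1.** The leading term is the limit law of Bühlmann and Yu, with the scale of Banerjee and McKeague. Skewness of the noise changes the density at the next order, but it drops out of the displayed bias and variance terms.

**Remark 2.2.** Bühlmann and Yu (2000, section 3.3) simulate $Y=2+3X+\varepsilon$ with $X$ uniform on $[0,1]$ and $\varepsilon$ standard normal. There $h=(16/(9n))^{1/3}$ and
$$f_n=\varphi-\tfrac{13}{128}h\varphi''+O(n^{-2/3}).$$

**Remark 2.3.** Suppose there are finitely many covariates and the unique best one satisfies (A1)–(A3). Suppose each of the others has a continuous distribution, with bounded conditional moments of $Y$ of every order. The proof of (5.8) below uses no smoothness, so a wrong covariate is chosen with probability smaller than every power of $n$. The expansion then remains valid in total variation.

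## 3 Subagging the split point

Let $\bar d_{n,m}$ be the average of the split points computed from all subsamples of size $m$. A small $m$ reduces the variance and increases the bias. Corollary 2.1 allows any number of bias terms to be removed by Richardson extrapolation.

Fix $k\ge1$, and choose $\alpha_1,\dots,\alpha_k$ with
$$\sum_i\alpha_i=1,\qquad \sum_i\alpha_ii^{-j/3}=0\quad(j=2,\dots,k).$$
This generalized Vandermonde system has a unique solution, which does not depend on the distribution of the data.

**Theorem 3.1** *[Extrapolated subagging]. Assume (A1)–(A3), and let $m\asymp n^{3/(2k+3)}$. Then*
$$\mathbb E\Big[\Big(\sum_{i=1}^k\alpha_i\bar d_{n,im}-d^0\Big)^2\Big]=O\big(n^{-1+1/(2k+3)}\big).$$

Proof: By Bühlmann and Yu (2000, Proposition 3.1), $\mathbb E[\bar d_{n,m}]=\mathbb E[\hat d_m]$ and $\mathrm{Var}(\bar d_{n,m})\le\frac mn\mathrm{Var}(\hat d_m)$. By Corollary 2.1, the combination has bias $O(m^{-(k+1)/3})$ and variance $O(m^{1/3}/n)$. □

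This statement is for a fixed distribution. Banerjee, Durot and Sen (2019) show that gains from averaging cube-root estimators need not be uniform over large classes.

## 4 Conclusions

The cube-root limit for a split point extends to a complete series, with a structure comparable to that for sums of independent variables. One consequence is that subagging, combined with extrapolation, nearly attains the parametric rate for the best split.

We assume more smoothness than the first-order theory does, as is usual for density expansions. Discrete responses and the deeper splits of a tree are not covered.

## 5 Proofs

We begin with three lemmas, then expand the survival probability of a walk, and finally prove Theorem 2.1.

Put $T=\log n$. We write $\tilde O(\cdot)$ for $O(\cdot)$ up to a power of $T$, and call a quantity *negligible* if it is $O(n^{-c})$ for every $c$. The parameter $\delta$ is a constant multiple of $n^{-1/3}$. The notation $Q\sim\sum_i\delta^{i/2}Q_i$ means that, for each $m$, the terms with $i<m$ leave an error $\tilde O(\delta^{m/2})$, uniformly over the stated range of the variables.

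### 5.1 Three lemmas

Let $\mathcal L=\partial_x+2x\partial_r+\frac12\partial_r^2$. It commutes with $\partial_r$, and
$$\mathcal L(r\phi)=r\mathcal L\phi+2x\phi+\phi_r,\qquad \mathcal L(\phi_x)=(\mathcal L\phi)_x-2\phi_r.\tag{5.1}$$

**Lemma 5.1** *(i) The function $u$ is $C^\infty$ on $\mathbb R\times[0,\infty)$, with $\mathcal Lu=0$ and $u(x,0)=0$. Each derivative is bounded by $C(1+|x|)^C$. For $x,r\ge1$, $1-u$ and each of its derivatives are bounded by $Cx^Ce^{-4x(r-1)}$. Every element of $\mathcal A$ is $O(e^{-c|x|^3})$ for some $c>0$.*

*(ii) $\int xJ(x)\,dx=-16m_2$.*

Proof: The equation and boundary condition are the backward equation for killed Brownian motion. Apply the interior and boundary Schauder estimates on parabolic boxes of radius $(1+|x|)^{-1}$. For every derivative $\partial$ of positive order, they give
$$|\partial u(x,r)|\le C(1+|x|)^C\min\{\sup\nolimits_Qu,\ \sup\nolimits_Q(1-u)\},$$
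where $Q=[x,x+1]\times[(r-1)_+,r+1]$.

Comparison with straight boundaries gives $1-u\le e^{-r+(x-1/4)^2}$, and $1-u\le e^{-4xr}$ for $x>0$. For $x<0$ and $r\le\frac34x^2$, the constraint at $s=|x|$ alone gives $u\le e^{-|x|^3/32}$. This proves (i).

For (ii), the equation yields $u_{rr}(x,0)=-4xg$ and $u_{rrr}(x,0)=16x^2g-2g'$. For $\phi=u$ or $\phi=u_{rr}$, integration by parts then gives
$$\frac d{dx}\int_0^\infty\phi(x,r)u_r(-x,r)\,dr=\tfrac12\phi_r(x,0)g(-x).$$
For $\phi=u$ the integral is Chernoff's c.d.f., which recovers the formula for $\varphi$. For $\phi=u_{rr}$ it vanishes as $|x|\to\infty$, as one sees by splitting at $r=x^2/2$. Hence $\int g'(x)g(-x)\,dx=16m_2$. Finally,
$$\int xJ=\int xg''(x)g(-x)\,dx=-\int g'(x)g(-x)\,dx,$$
because $xg'(x)g'(-x)$ is odd. □

Introduce a further real variable $v$. Let $\mathcal M$ be the span of the functions $P(x,v,r)\partial_r^ju$ with $j\ge1$, and $\mathcal B$ the span of the functions $P(x,v)g^{(j)}(x)$ with $j\ge0$, where $P$ denotes a polynomial. Since $\mathcal Lu=0$, the space $\mathcal M$ is closed under differentiation and contains every derivative of $u$ of positive order. The *trace* of a function is its restriction to $r=0$.

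**Lemma 5.2** *Traces of elements of $\mathcal M$ lie in $\mathcal B$. For all $\alpha\in\mathcal M$ and $\beta\in\mathcal B$, there is $\phi\in\mathcal M$ with trace $\beta$ and $(\mathcal L+\frac12\partial_v^2)\phi=\alpha$.*

Proof: By induction on the degree in $v$, it suffices to treat functions free of $v$. By (5.1), the operators
$$\mathcal K=r-x\partial_r-x^2,\qquad \mathcal N=\partial_x+2r-2x^2$$
commute with $\mathcal L$. Both preserve $\mathcal M$.

We have $r=\mathcal K+x\partial_r+x^2$, and multiplication by $x$ commutes with $\mathcal K$ and $\partial_r$. So $\alpha$ is a sum of terms $x^a\psi$ with $\psi\in\mathcal M$ and $\mathcal L\psi=0$. Since $\mathcal L(x^{a+1}\psi)=(a+1)x^a\psi$, the equation $\mathcal L\phi=\alpha$ is solvable in $\mathcal M$.

It remains to adjust the trace. Write $u=e^{-2xr+2x^3/3}\tilde u$ and $\tilde g=e^{-2x^3/3}g$. Under this substitution $\mathcal N$ becomes $\partial_x$, the operator $\partial_r$ becomes $\partial_r-2x$, and
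$$\tilde u_{rr}=4r\tilde u-2\tilde u_x .$$
The traces of $\tilde u$ and $\tilde u_r$ are $0$ and $\tilde g$. By the last equation, the trace of each $\partial_r^j\tilde u$ is a combination of derivatives of $\tilde g$ with constant coefficients. This proves the first assertion.

The function $\mathcal N^j\partial_r^{a+1}u\in\mathcal M$ is annihilated by $\mathcal L$. Its trace, divided by $e^{2x^3/3}$, is
$$(a+1)(-2x)^a\tilde g^{(j)}+\text{a combination of terms }x^{a'}\tilde g^{(j')}\text{ with }a'<a .$$
Induction on $a$ shows that these traces span all elements of $\mathcal B$ that are free of $v$. □

Let $\rho$ be a Schwartz probability density with mean $0$ and variance $1$. Let $\mathcal R$ consist of the bounded measurable functions on $[0,\infty)$ that decay faster than every power. Put
$$\mathcal T_0w(y)=\int_{-\infty}^yw(y-\eta)\rho(\eta)\,d\eta .$$

**Lemma 5.3** *For each $\chi\in\mathcal R$ there are a constant $c$ and $w\in\mathcal R$ with $(I-\mathcal T_0)(c+w)=\chi$.*

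Proof: The ladder heights of the walk with step density $\rho$ have densities and all moments [Lai, 1976]. Let $V_+$ and $V_-$ be the renewal measures of the ascending and of the absolute descending ladder heights. Splitting the walk at its maximum gives
$$\sum_{j\ge0}\mathcal T_0^j\chi(y)=\int_{[0,y]}\bar\chi(y-a)\,V_+(da),\qquad \bar\chi(y)=\int\chi(y+a)\,V_-(da).$$
Here $\bar\chi\in\mathcal R$, and the same identity for $|\chi|$ shows absolute convergence. The sum therefore solves the equation.

By Stone (1966), $V_+$ is the sum of a finite measure with all moments and a measure with a bounded density that approaches a constant faster than every power. Hence the solution is a constant plus an element of $\mathcal R$. □

### 5.2 Walks below a perturbed parabola

Let $K=\lfloor4T/\delta^2\rfloor$ and $s_j=j\delta^2$. Consider an adapted process with $v_0=r_0=0$ and
$$v_{j+1}=v_j+\delta(\tau_{j+1}-1),\qquad r_{j+1}=r_j-\delta\eta_{j+1},\qquad \tau_{j+1}\ge0,$$
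together with adapted complex weights $L_j$, $|L_j|\le1$. Everything may depend on a real parameter $x$ and a vector parameter $\zeta$, with all coordinates bounded by $T$.

We call the process *admissible* if the following three conditions hold.

**(K1)** Except with negligible probability, $|v_j|\le T^2$ and $r_j\le T^3$ for all $j\le K$, and $r_K\ge T$.

**(K2)** There is a complex kernel $q(\tau,\eta|s,v)$ of integral one such that, for bounded $\Theta$ and on $\{|v_j|\le T^2\}$,
$$\mathbb E[L_{j+1}\Theta(\tau_{j+1},\eta_{j+1})|\mathcal F_j]=L_j\int\Theta\,q(\cdot|s_j,v_j).$$
Moreover, $q\sim\sum_i\delta^{i/2}q_i$ in $L^1(d\tau\,d\eta)$ with every polynomial weight. Each $q_i$ is a finite sum of terms $P(x,s,v,\zeta,\tau)e^{-\tau}\varrho(\eta)$, with $\varrho$ a Schwartz function and $P$ a polynomial of parity $(-1)^i$ in $\zeta$.

**(K3)** We have $q_0=e^{-\tau}\rho$, $q_1=0$, $q_2=e^{-\tau}\{2(x+s)\rho'+(\nu_0+\nu_1s)\dot\rho\}$ and
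$$-\int\eta\,q=2\delta(x+s+\delta^{1/2}\theta)+\delta^2\{a'(s)+c_0v\}+\tilde O(\delta^{5/2}).$$
Here $\dot\rho$ is a Schwartz function with $\int\dot\rho=\int\eta\dot\rho=0$, and $\theta$ is linear in $\zeta$. Further, $a(s)=a_1s+a_2s^2+a_3s^3$, and the $a_i$, $\nu_i$ and $c_0$ are polynomials in $x$.

**Proposition 5.1** *For an admissible process,*
$$\mathbb E\big[L_K;\ \min_{j\le K}r_j\ge0\big]\sim L_0\,\Pi,\qquad \Pi=\sum_{i\ge2}\delta^{i/2}\Pi_i .$$
*Each $\Pi_i$ is a finite sum of terms $P(x,\zeta)g^{(j)}(x)$, where $P$ is a polynomial of parity $(-1)^i$ in $\zeta$.*

Proof: From now on $u$, $\mathcal L$ and the elements of $\mathcal M$ and $\mathcal B$ have $x+s$ as their first variable. Their coefficients may be complex polynomials in the parameters $(x,\zeta)$, so polynomials in $s$ are included. A *layer* is a finite sum of terms $\beta\,w(y)$ with $\beta\in\mathcal B$, $w\in\mathcal R$ and $y=r/\delta$. Define
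$$\mathcal T\Phi(s,v,r)=\int_{\eta\le y}\Phi(s+\delta^2,\ v+\delta(\tau-1),\ r-\delta\eta)\,q(\tau,\eta|s,v)\,d\tau\,d\eta .$$
We construct an approximate solution of $\mathcal T\Phi=\Phi$ on the region $s\le4T$, $|v|\le T^2$, $0\le r\le T^3$.

*Action of $\mathcal T$.* Let $\phi$ be $u$ or an element of $\mathcal M$. Extend it to $r<0$ by a Taylor polynomial in $r$ of sufficiently high degree. Write the integral over $\eta\le y$ as the full integral minus the integral over $\eta>y$.

Expand the full integral around $(s,v,r)$. By (K2) and (K3), it is
$$\phi+\delta^2\big(\mathcal L+\tfrac12\partial_v^2\big)\phi+\sum_{i\ge5}\delta^{i/2}(\text{element of }\mathcal M).$$
No correction contains an undifferentiated $u$, because $\int q=1$.

Expand the subtracted integral around $(s,v,0)$, where $|y-\eta|\le\eta$. By Lemma 5.2 it contributes a series of layers, with leading term $\phi|_{r=0}\,(\mathcal T_0-I)1$.

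For a layer $\beta w$, expand only $\beta$ and $q$. Then $(\mathcal T-I)(\beta w)$ is a series of layers with leading term $\beta(\mathcal T_0-I)w$. In all three expansions the remainders are controlled by the polynomial bounds of Lemma 5.1 and the weighted bounds in (K2).

*Induction.* Suppose that
$$(\mathcal T-I)\Phi\sim\sum_{l\ge i}\delta^{l/2}(\delta^2\alpha_l+\Xi_l),\tag{5.2}$$
with $\alpha_l\in\mathcal M$ and layers $\Xi_l$. This holds for $\Phi=u$ and $i=1$, with $\Xi_1=0$.

Write $\Xi_i=\sum_j\beta_j\chi_j$, and obtain $(c_j,w_j)$ from Lemma 5.3. By Lemma 5.2, choose $\phi^{(i)}\in\mathcal M$ with trace $\sum_jc_j\beta_j$ and $(\mathcal L+\frac12\partial_v^2)\phi^{(i)}=-\alpha_i$. Adding
$$\delta^{i/2}\Big(\phi^{(i)}+\sum_j\beta_jw_j\Big)$$
to $\Phi$ gives (5.2) with $i+1$ in place of $i$. We do this separately for each monomial in $\zeta$, which preserves parity. The coefficient added at the origin is
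$$\Pi_i=\sum_j\beta_j|_{s=v=0}\,(c_j+w_j(0)).\tag{5.3}$$

*Error bound.* Stop when the residual is $\tilde O(\delta^{m+2})$. Set $\Phi=0$ where $r>2T^3$ or $|v|>2T^2$. This makes $\Phi=\tilde O(1)$ and changes the residual negligibly on the region above.

By (K1) and (K2), the quantity
$$\mathbb E\big[L_j\Phi(s_j,v_j,r_j);\ \min_{l\le j}r_l\ge0\big]$$
changes by $\tilde O(\delta^{m+2})$ in each of the $K$ steps. At $j=0$ it equals $L_0\Phi(0,0,0)$. At $j=K$ we have $x+s_K\ge2T$ and, except with negligible probability, $r_K\ge T$. There $\Phi-1$ is negligible by Lemma 5.1 and the decay of the layers. Since $m$ is arbitrary, the assertion follows. □

Call two admissible processes a *mirror pair* if their data in (K3) are
$$(x,\theta_+,a(s),\nu_0,\nu_1,\rho(\eta),\dot\rho(\eta))\quad\text{and}\quad(-x,-\theta_-,a(-s),\nu_0,-\nu_1,\rho(-\eta),\dot\rho(-\eta)),$$
with arbitrary $c_0$. Denote their series by $\Pi^+$ and $\Pi^-$.

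We assume that $\rho$ and $\dot\rho$ are the value and derivative at zero of a smooth curve $(\rho_\lambda)$ of centered probability densities in Schwartz space. Put
$$\kappa=\int\eta^3\rho,\quad \nu=\int\eta^2\dot\rho,\quad N(s)=\nu(\nu_0s+\tfrac12\nu_1s^2),\quad \tilde a(s)=a(s)-2(x+s)N(s).$$
Let $\Lambda$ act linearly on polynomials in $s$ by
$$\Lambda s=\tfrac12\varphi',\qquad \Lambda s^2=\tfrac13(2\varphi-x\varphi'),\qquad \Lambda s^3=\tfrac18J .$$

**Proposition 5.2** *For a mirror pair, up to terms of order $\delta^{3/2}$ and higher,*
$$\frac{\Pi^+\Pi^-}{\delta^2}=\tfrac12g(x+\delta^{1/2}\theta_+)\,g(-x-\delta^{1/2}\theta_-)+\delta\Big\{\Lambda\tilde a+\nu\nu_0\varphi-\frac\kappa{12}(16x\varphi+J)\Big\}.\tag{5.4}$$
*The first term on the right stands for its Taylor polynomial of degree two in $\delta^{1/2}$.*

Proof: We follow the first steps of the induction for one process. We have $\alpha_1=2\theta u_r$, so we may take $\phi^{(1)}=\theta u_x$. Then
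$$\alpha_2=2\theta^2u_{xr}+(a'(s)+c_0v)u_r+\tfrac12N'(s)u_{rr}-\tfrac\kappa6u_{rrr},\qquad \Xi_2=g(x+s)\chi_1,$$
where $\chi_1(y)=\int(\eta-y)_+\rho(\eta)\,d\eta$. Define
$$e_0=u_r,\quad e_1=\tfrac12u_x,\quad e_2=\tfrac13(ru_r-(x+s)u_x),\quad e_3=\tfrac18u_{xx}+\tfrac12ru_x .$$
By (5.1), $\mathcal Le_j=-je_{j-1}$ and $\mathcal L(\frac13ru_{rr}-\frac1{12}u_{xx})=\frac16u_{rrr}$. Thus we may take
$$\phi^{(2)}=\tfrac12\theta^2u_{xx}+Nu_x+c_0ve_1+\sum_{j=1}^3\tilde a_j\sum_{i=1}^j\binom jis^{j-i}e_i+\kappa\big(\tfrac13ru_{rr}-\tfrac1{12}u_{xx}\big)+c_1u_r ,$$
where $c_1$ is the constant that Lemma 5.3 assigns to $\chi_1$. Only the last term has a nonzero trace.

Using $q_1=0$, the form of $q_2$ and $u_{rr}|_{r=0}=-4(x+s)g$, the next two layers are
$$\Xi_3=\theta g'\chi_1,\qquad \Xi_4=\phi^{(2)}_r|_{r=0}\,\chi_1+(x+s)g\chi_2+(\nu_0+\nu_1s)g\chi_3 .$$
Here $\chi_2,\chi_3\in\mathcal R$ depend only on $\rho$ and $\dot\rho$. By (5.3), through order $\delta$,
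$$\frac\Pi\delta=c\Big[g+\delta^{1/2}\theta g'+\delta\Big\{\frac{\theta^2}2g''+\frac{\tilde a_1}2g'+\frac{\tilde a_2}3(g-xg')+\Big(\frac{\tilde a_3}8-\frac\kappa{12}\Big)g''\Big\}\Big]+\delta(c'x+c''\nu_0)g,$$
where $c,c',c''$ depend only on $\rho$ and $\dot\rho$.

For the mirror process, $\tilde a(s)$ becomes $\tilde a(-s)$ and $\kappa$ becomes $-\kappa$. Multiplying the two series gives, through order $\delta$,
$$\frac{\Pi^+\Pi^-}{\delta^2}=C_0\Big[\tfrac12g(x+\delta^{1/2}\theta_+)g(-x-\delta^{1/2}\theta_-)+\delta\Big(\Lambda\tilde a-\frac\kappa{12}J\Big)\Big]+\delta(C_1x+C_2\nu_0)\varphi .\tag{5.5}$$
The constants again depend only on $\rho$ and $\dot\rho$.

We identify them from one special case. The argument uses stationarity, as in Groeneboom (1989), and the derivative of an expected maximum, as in Pimentel (2014).

Let $(W_j)_{j\in\mathbb Z}$ be a two-sided walk with $W_0=0$, whose steps are $\delta$ times i.i.d. variables with density $\rho_\delta$. Let $\varpi(x)$ be the probability that $W_j-(x+j\delta^2)^2$ is maximal at $j=0$. The maximum is then at $j$ with probability $\varpi(x+j\delta^2)$.

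These probabilities sum to one. The expected maximum has period $\delta^2$ in $x$, and its derivative is $-2\sum_j(x+j\delta^2)\varpi(x+j\delta^2)$. Integrating both facts over one period gives
$$\int\varpi(x)\,dx=\delta^2,\qquad \int x\varpi(x)\,dx=0.\tag{5.6}$$

Recall the Fuk–Nagaev inequality. For $l$ independent centered variables with uniformly bounded moments of every order, the largest absolute partial sum exceeds $y$ with probability at most $C_j(ly^{-j}+e^{-c_jy^2/l})$, for every $j\ge2$. It shows that $|x|>T$ contributes negligibly to (5.6), and that for $|x|\le T$ we may restrict to $|j|\le K$. It also gives (K1).

Take independent standard exponential $\tau_j$ and $L_j=1$. The two halves of the walk then form a mirror pair with $\theta_\pm=0$, $a=0$, $\nu_0=1$ and $\nu_1=0$, so $\varpi\sim\Pi^+\Pi^-$. In this case
$$\Lambda\tilde a=-\nu x\varphi'-\tfrac23\nu(2\varphi-x\varphi'),$$
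which is even and has integral $-\nu$. Inserting (5.5) into (5.6) and using Lemma 5.1(ii) yields $C_0=1$, $C_2=\nu$ and $C_1=-4\kappa/3$. □

### 5.3 Proof of Theorem 2.1

The split point is invariant under nonconstant affine maps of $Y$. We may therefore assume $D>0$, $\sigma=1$ and $\mathbb E[Y|X=d^0]=0$. Put $U_i=F(X_i)$ and
$$\mu(t)=\mathbb E[Y|U=t],\quad M(t)=\int_0^t(\mu-\mathbb EY),\quad \omega(t)=\sqrt{t(1-t)},\quad \Gamma=M/\omega .$$
Then $\Delta=\Gamma(F)^2$ and $\Gamma(t_0)>0$. With all functions evaluated at $t_0$, define
$$\ell=-\frac2{\omega\Gamma''},\qquad \gamma=\frac{\Gamma'''}{\Gamma''},\qquad \omega_1=\frac{\omega'}\omega,\qquad \delta=(n\ell)^{-1/3}.$$
The chain rule gives
$$b=p_0^2/\ell,\qquad hp_0=\ell\delta,\qquad A_1=\frac{p_0\gamma}6+\frac{p_X'(d^0)}{2p_0}.$$

Let $d=d^0+hx$ and $t=F(d)$. By exchangeability,
$$f_n(x)=\delta^{-2}\,\frac{p_X(d)}{p_0}\,\pi_n(x),\qquad \pi_n(x)=\mathbb P[\hat d_n=X_1|X_1=d].\tag{5.7}$$
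All probabilities below are conditional on $X_1=d$.

**Step 1: localization.** Except with negligible probability, uniformly in $d$, every interval $I\subset[0,1]$ satisfies
$$\Big|\sum_i\mathbb I_{[U_i\in I]}-n|I|\Big|+\Big|\sum_iY_i\mathbb I_{[U_i\in I]}-n\int_I\mu\Big|\le T\sqrt{n|I|}+n^{1/10}.$$
To see this, truncate the responses at $n^{1/20}$ and apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$. Each grid cell contains at most $T^2$ observations, except with negligible probability, so the bound extends to all intervals.

On this event, $R_j=(S_j-j\bar Y)/n-M(j/n)$ is $O(Tn^{-1/2})$. Also $|S_j-j\bar Y|\le C(\min(j,n-j)+n^{1/10})$. The first bound handles interior ranks and the second handles extreme ranks, giving
$$\max_j|\Gamma_j-\Gamma(j/n)|=o(1).\tag{5.8}$$

Near $t_0$ the function $\mu$ is Lipschitz. There the interval bounds give $|R_j-R_{j'}|\le CT\sqrt{|j-j'|}/n$ whenever $|j-j'|\ge n^{2/3}$. The same bound holds for the increments of $\Gamma_j-\Gamma(j/n)=R_j/\omega(j/n)$. Comparing with the quadratic decrease of $\Gamma$ yields
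$$|\hat k/n-t_0|\le CT^{2/3}n^{-1/3}.$$

Thus $\pi_n(x)$ is negligible for $|x|>T$. From now on $|x|\le T$. Let $k$ be the rank of $X_1$. Up to a negligible error, $\pi_n(x)$ is the probability that $\Gamma_{k+j}\le\Gamma_k$ for all $|j|\le K$. These inequalities are equivalent to
$$S_{k+j}-S_k\le B_j:=j\bar Y+n\Gamma_k\{\omega((k+j)/n)-\omega(k/n)\}.\tag{5.9}$$

**Step 2: freezing the cell totals.** The boundary in (5.9) is determined by
$$Z_0=\frac{k-nt}{\sqrt n},\qquad Z_-=\frac{S_k-k\beta_\ell(d)}{\sqrt n},\qquad Z_+=\frac{S_n-S_k-(n-k)\beta_u(d)}{\sqrt n}.$$
These variables exceed $T-1$ in absolute value only with negligible probability. For $Z_\pm$ this also holds conditionally on any $k$ with $|Z_0|\le T$. Fix such a $k$, and write $z_0=Z_0$. The samples on the two sides are now independent.

Let $E_\pm(z)$ be the event that (5.9) holds for $0\le\pm j\le K$ when the boundary is computed from a fixed vector $z=(z_0,z_-,z_+)$.

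By (A2), the conditional densities form a bounded, hence relatively compact, subset of Schwartz space. Their characteristic functions are therefore bounded in modulus by $(1+\lambda^2)^{-c}$. Conditioning on the design and the $K$ nearest responses gives
$$\big|\mathbb E[e^{i\xi Z_\pm};E_\pm(z)\,|k]\big|\le(1+\xi^2/n)^{-c'n},\tag{5.10}$$
and the same bound holds without the event.

By Fourier inversion, the conditional probability of (5.9) is, up to a negligible error,
$$\int_{[-T,T]^4}\prod_\pm\frac{e^{-i\xi_\pm z_\pm}}{2\pi}\,\mathbb E[e^{i\xi_\pm Z_\pm};E_\pm(z)\,|k]\;d\xi_-\,d\xi_+\,dz_-\,dz_+ .\tag{5.11}$$

**Step 3: admissibility.** Take $\zeta=(z,\xi_-,\xi_+)$. On each side define
$$r_j=\delta\{B_{\pm j}-(S_{k\pm j}-S_k)\},\quad v_j=\delta\{n|U_{(k\pm j)}-t|-j\},\quad L_j=\mathbb E[e^{i\xi_\pm Z_\pm}|\mathcal F_j],$$
with the boundary frozen at $z$ and $\mathcal F_j$ generated by the first $j$ steps. Then $E_\pm(z)=\{\min_jr_j\ge0\}$.

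The bounds of Step 1, applied to the i.i.d. sample on each side, give $v_j=O(T^{3/2})$ and $r_j=\pm2xs_j+s_j^2+O(T^{3/2})$, except with negligible probability. This is (K1).

For (K2), put $\lambda=\xi_\pm/\sqrt n$ and $\psi(t')=\mathbb E[e^{i\lambda Y}|U=t']$. Let
$$\Psi_+(t')=\int_{t'}^1\psi,\qquad \Psi_-(t')=\int_0^{t'}\psi,\qquad n_+=n-k,\qquad n_-=k-1 .$$
The current position is $t_j=t\pm\ell(\delta s_j+\delta^2v_j)$, and the next is $t_j\pm\tau/n$. The Markov property of order statistics shows that the weighted kernel is a product of two factors.

The first factor is the spacing density
$$H(\tau)\exp\Big(-\int_0^\tau H\Big),\qquad H(\tau)=\frac{n_\pm-j}n\,\frac{\psi}{\Psi_\pm}(t_j\pm\tau/n).$$
The second is the density of $\eta=\pm Y-(B_{\pm(j+1)}-B_{\pm j})$, where the conditional density of $Y$ is multiplied by $e^{i\lambda Y}/\psi$. That conditional density is taken at the next position on the right side, and at the current position on the left side. Both factors integrate to one.

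Since $\psi\to1$ uniformly, we have $\mathrm{Re}\,H\ge c$ and $|H|\le2\,\mathrm{Re}\,H$. So $\tau>T^2$ is negligible, with any polynomial weight.

For $\tau\le T^2$, the function $H$ and the second factor are smooth functions of the small quantities
$$\delta,\quad \delta x,\quad \delta s,\quad \delta^2v,\quad \delta^3\tau,\quad \delta^{3/2}\zeta ,$$
the second factor with values in Schwartz space. This follows from (A1), (A2) and $1/n=\ell\delta^3$. Moreover $H=1+\tilde O(\delta^{3/2})$. Taylor's theorem gives (K2). The parity condition holds because half-integer powers enter only through $\delta^{3/2}\zeta$.

For (K3), let $(\rho_\lambda)$ be the centered conditional densities of $Y$ at $U=t_0+\ell\lambda$. Then
$$\nu_0=x,\qquad \nu_1=1,\qquad \delta\nu=h\,(\sigma^2)'(d^0),$$
and the two definitions of $\kappa$ agree.

The slope $\bar Y+\Gamma_k\omega'(k/n)$ of the boundary at $j=0$ is the average of the two cell means. Weighting adds $i\lambda+\tilde O(\delta^{5/2})$ to the mean of $Y$. Consequently,
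$$\theta_\pm=\sqrt\ell\,\Big\{\frac14\Big(\frac{z_-}{t_0}+\frac{z_+}{1-t_0}\Big)-\frac i2\xi_\pm\Big\}.\tag{5.12}$$
The variable $v$ enters through $\mu(t_j)$, giving $c_0=-\ell\mu'(t_0)$. For $\zeta=0$ and $v=0$, the quantity $-\delta^{-1}\int\eta q$ is, up to $\tilde O(\delta^2)$, the $s$-derivative of
$$n\delta\,\omega(t\pm\ell\delta s)\{\Gamma(t)-\Gamma(t\pm\ell\delta s)\}=\pm2xs+s^2+\delta a(\pm s)+\tilde O(\delta^2).$$
Taylor expansion at $t_0$ gives
$$a(s)=\ell\Big[\frac{p_X'(d^0)}{p_0^2}x^2s+\omega_1(x+s)(2xs+s^2)+\frac\gamma3\{(x+s)^3-x^3\}\Big].\tag{5.13}$$
Thus (K3) holds, and the two sides form a mirror pair.

**Step 4: the complete series.** By Proposition 5.1, each expectation in (5.11) can be replaced, to any order, by $\mathbb E[e^{i\xi_\pm Z_\pm}|k]\,\Pi^\pm$. The coefficients of $\Pi^+\Pi^-$ are polynomials in $\zeta$ with coefficients in the complex span of $\mathcal A$.

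By (5.10), the $\xi$-integrals may be extended to $\mathbb R$. A factor $i\xi_\pm$ then acts as $-\partial_{z_\pm}$ on the conditional density of $Z_\pm$, and we integrate by parts in $z_\pm$.

The boundary terms at $\pm T$ are negligible. Indeed, the tails of $Z_\pm$ beyond $T-1$ are negligible, and all derivatives of its density are bounded by (5.10), so the Landau–Kolmogorov interpolation inequality applies.

After averaging over $k$, we obtain $\pi_n(x)\sim\mathbb E^\circ[\Pi^+\Pi^-]$, where $\mathbb E^\circ$ is the linear functional on polynomials given by
$$\mathbb E^\circ\big[(i\xi_-)^j(i\xi_+)^lP(z)\big]=\mathbb E\big[(\partial_{z_-}^j\partial_{z_+}^lP)(Z_0,Z_-,Z_+)\big].$$

The vector $\sqrt n(Z_0,Z_-,Z_+)$ is a sum of $n-1$ i.i.d. centered vectors and one independent vector, whose moments are all smooth in $t$. A moment of $(Z_0,Z_-,Z_+)$ of degree $j$ is therefore $n^{-j/2}$ times a polynomial in $n$ of degree at most $j/2$, with coefficients smooth in $t$.

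Expand these coefficients using $t=F(d^0+hx)$. It follows that $\mathbb E^\circ$ sends even monomials to series in integer powers of $\delta$, and odd monomials to series in half-integer powers. In both cases the coefficients are polynomials in $x$. By the parity statement in Proposition 5.1, only integer powers remain in $\mathbb E^\circ[\Pi^+\Pi^-]$.

Now expand $p_X(d)$ in (5.7) and take real parts. This gives (2.1) on $|x|\le T$, with $\varphi_i\in\mathcal A$ and error $\tilde O(h^m)$. The leading term is $\varphi$ by (5.4). Taking one more term removes the logarithms, since elements of $\mathcal A$ decrease rapidly. On $|x|>T$, both $f_n$ and the series are negligible with any polynomial weight, by Step 1, the bounded support of $X$ and Lemma 5.1. This proves (2.1).

**Step 5: the first correction.** From (5.12), $\mathbb E^\circ[\theta_\pm]=O(n^{-1/2})$. Up to $\tilde O(\delta)$,
$$\mathbb E^\circ[\theta_+\theta_-]=\frac\ell{16}\Big(\frac{\sigma_\ell^2-2}{t_0}+\frac{\sigma_u^2-2}{1-t_0}\Big),\qquad \mathbb E^\circ[\theta_\pm^2]=\mathbb E^\circ[\theta_+\theta_-]\pm\frac{\ell\omega_1}4 .$$
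The first term of (5.4) therefore contributes
$$\varphi+hA_4\varphi''+\tfrac18\delta\ell\omega_1J .$$

The polynomial $\tilde a$ is (5.13) with $\ell\omega_1$ replaced by $\ell\omega_1-\nu$. Directly from the definition of $\Lambda$,
$$\Lambda[(x+s)(2xs+s^2)]=2x\varphi+\tfrac18J,\qquad \Lambda[(x+s)^3-x^3]=\tfrac12(x^2\varphi)'+x\varphi+\tfrac18J .$$
Finally, the factor $p_X(d)/p_0$ contributes $\delta\ell\,p_X'(d^0)p_0^{-2}\,x\varphi$.

Adding these terms to the remaining ones in (5.4), the correction of order $\delta$ is
$$\delta\ell\Big(\frac{p_X'(d^0)}{2p_0^2}+\frac\gamma6\Big)(x^2\varphi)'+\delta\Big(2\ell\omega_1-\nu+\frac{\ell\gamma}3\Big)\Big(x\varphi+\frac J8\Big)-\frac{\delta\kappa}{12}(16x\varphi+J)+hA_4\varphi''.$$
Since $\ell\delta=hp_0$, $\delta=hb/p_0$ and $(\log F(1-F))'(d^0)=2p_0\omega_1$, this equals $h\varphi_1$ with $\varphi_1$ as in (2.2). □
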